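\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\sV}{\mathsf V}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Population Thresholds for Approximate Markov-Nash Equilibria\\
in Mean-Field Games with Discounted Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many agents a discrete-time game of mean-field type must have in order to
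possess an $\eps$-Markov-Nash equilibrium. Costs are bounded and normalized by
$1-\beta$, where $\beta$ is the discount factor, and $H=1/(1-\beta)$ is the effective
horizon. Continuity in the mean-field term is replaced by a total boundedness condition,
which is automatic for finite state and action spaces. If the transition densities are
bounded away from zero and bounded in $L^2$, then $O(H)$ agents suffice, on Polish spaces
and with deterministic policies. For finite games this bound is polynomial in all other
parameters. Without any noise, equilibria still exist in all large populations provided the
action space is finite, and for finite games $\exp(O(H\log H))$ agents suffice. For fixed small
$\eps$, both orders are optimal in the worst case, the first even among uniformly Lipschitz
games. The linear bound cannot be reached through the mean-field limit: in one Lipschitz game with
positive transition probabilities, every symmetric profile fails for all large population sizes
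up to $e^{cH}$.
\end{abstract}

\noindent\textbf{Key words.} Mean-field games, Markov-Nash equilibrium, discounted cost,
population size.

\smallskip
\noindent\textbf{AMS subject classifications.} 91A15, 91A16, 91A10, 93E20.

\section{Introduction}\label{sec:intro}

Mean-field games were introduced by Huang, Malham\'e, and Caines \cite{HMC} and by Lasry and
Lions \cite{LL} as a way of finding decentralized equilibria in large populations. One solves
a limiting problem in which the population is a deterministic flow of measures, and gives the
resulting policy to each of the $N$ agents. If the empirical distribution stays near that flow,
the agents are in approximate equilibrium, although none of them observes the others.

In discrete time, Saldi, Ba\c{s}ar, and Raginsky \cite{SBR} gave this conclusion a precise form. In
their \emph{Markov-Nash equilibrium}, each agent acts on the time and its own current state, and
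no other policy of that kind does better. Under continuity assumptions they proved that the
mean-field policy is an $\eps$-Markov-Nash equilibrium once $N$ exceeds an unspecified threshold
$N(\eps)$. The same route has since been followed for risk-sensitive costs \cite{SBRrisk}, model
uncertainty \cite{LNP}, and heterogeneous agents \cite{YH,CH}; see \cite{GL} for a recent account.
The work closest to ours is that of Yardim, Goldman, and He \cite{YGH}, who studied the size of the
threshold for finite Lipschitz games. Their upper bound is polynomial in the horizon when the
population dynamics are nonexpansive, and exponential otherwise. They also constructed a game in which
the mean-field policy does require exponentially many agents. That lower bound concerns one particular
policy. It leaves open whether the exponential cost belongs to the mean-field method or to the
Markov-Nash concept itself.

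Nash's existence theorem does not answer this question. Over long horizons the empirical
distribution can be random on a macroscopic scale. An agent that has forgotten its past then cannot
replace a lottery over Markov policies by a single Markov policy, so its problem is not convex. Games
with such imperfect recall may have no equilibrium \cite{Wic}. For static anonymous games, a similar
nonconvexity can be removed by rounding, with an error proportional to the number of strategies times
the influence of one player \cite{DP,AS}, and small trembles make that influence small
\cite{GT,CDS,PSS}. We build on both ideas. They do not apply directly, because the number of
deterministic Markov policies is exponential in the horizon, and a tremble between whole policies is
not Markov. The principle that noise limits individual influence goes back at least to \cite{FLP,ANS},
and the product $(1-\beta)N$, which appears below, also governs the possibility of cooperation in
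large repeated games \cite{SW}.

In this paper we determine the worst-case growth of $N(\eps)$ in the effective horizon
$H=1/(1-\beta)$ for finite games, with and without noise. We do not pass to a mean-field limit.
Section~\ref{sec:model} describes the game, in which costs are bounded, and two assumptions: total
boundedness of the dependence on the mean-field term, and nondegeneracy of the noise.
Section~\ref{sec:round} proves a rounding result whose error is polylogarithmic in the number of
strategies and outcomes. In Section~\ref{sec:exist} we show that $O(H)$ agents suffice under both
assumptions. Under the first assumption alone, with finitely many actions, we show that $N(\eps)$ is
finite, and that it is at most $\exp(O(H\log H))$ for finite games. Section~\ref{sec:ex} shows by
examples that neither order can be improved when $\eps$ is small, and that the linear bound is false for
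symmetric profiles. Thus, in finite games with positive transition probabilities, the exponential cost is
the price of giving every agent the same policy. Section~\ref{sec:conc} lists some open questions.

\smallskip
\noindent\textbf{Notation.} For a Polish space $\mathsf E$, we write $\cP(\mathsf E)$ for its Borel
probability measures, with the Borel $\sigma$-algebra of the weak topology, and $\delta_x$ for the point
mass at $x$. The total variation distance is $\|\nu-\nu'\|=\sup_S|\nu(S)-\nu'(S)|$. It bounds the
difference between the integrals of any function with values in $[0,1]$. Logarithms are natural, and
$I(\cdot\,;\cdot)$ is mutual information. A game is \emph{finite} if its state and action spaces are
finite.

\section{Finite Player Game with Discounted Cost}\label{sec:model}

We use the model of \cite{SBR} with a bounded cost. The state space $\sX$ and the action space $\sA$
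are Polish. The other data are an initial law $\mu_0\in\cP(\sX)$, a Borel transition kernel
$p(dy|x,a,\mu)$, a Borel cost $c:\sX\times\sA\times\cP(\sX)\to[0,1]$, and a discount factor
$\beta\in(0,1)$. Throughout, $H=1/(1-\beta)$.

A \emph{Markov policy} is a sequence $\pi=(\pi_t)_{t\ge0}$ of Borel kernels on $\sA$ given $\sX$. It is
\emph{deterministic} if every $\pi_t(\cdot|x)$ is a point mass. A \emph{profile} is an $N$-tuple
$\bpi=(\pi^1,\dots,\pi^N)$ of Markov policies, and it is \emph{symmetric} if its entries coincide. Under
$\bpi$ the initial states $x_i(0)$ are i.i.d.\ with law $\mu_0$, and
\[
e_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)},\qquad
a_i(t)\sim\pi^i_t(\cdot|x_i(t)),\qquad
x_i(t+1)\sim p(\cdot|x_i(t),a_i(t),e_t),
\]
where at each stage the draws of different agents are conditionally independent. Denote the resulting
law by $P^{\bpi}$. The cost of Agent~$i$ is
\[
J_i(\bpi)=(1-\beta)\sum_{t\ge0}\beta^t\,E^{\bpi}\bigl[c(x_i(t),a_i(t),e_t)\bigr].
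\]
We will often use the identity $(1-\beta)\sum_{t\ge0}\beta^t(t+1)=H$.

\begin{definition}[\cite{SBR}]
A profile $\bpi$ is an \emph{$\eps$-Markov-Nash equilibrium} if
$J_i(\bpi)\le J_i(\bpi_{-i},\pi')+\eps$ for every agent $i$ and every Markov policy $\pi'$.
\end{definition}

Let $N(\eps)$ be the least $N_0$ such that an $\eps$-Markov-Nash equilibrium exists for every
$N\ge N_0$, with $N(\eps)=\infty$ if there is no such $N_0$. The factor $1-\beta$ in $J_i$ is absent
from \cite{SBR}, so a tolerance $\eps$ there corresponds to $\eps/H$ here.

\subsection{Assumptions}

Neither of the following conditions involves continuity.

\medskip
\noindent\textbf{Assumption 1.} For every $r\in(0,1)$ there is a partition of $\cP(\sX)$ into at most
$M(r)<\infty$ Borel sets such that, whenever $\mu$ and $\nu$ lie in the same set,
\[
\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\nu)\|\le r
\quad\text{and}\quad
|c(x,a,\mu)-c(x,a,\nu)|\le r
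\qquad\text{for all }(x,a).
\]
We take $M(r)\ge3$ without loss of generality.

\medskip
\noindent\textbf{Assumption 2.} There are $m\in\cP(\sX)$, $\alpha\in(0,1)$, and $B\ge1$ such that every
$p(\cdot|x,a,\mu)$ has a density $f$ with respect to $m$ satisfying $f\ge\alpha$ and
$\int f^2\,dm\le B$.

\begin{remark}\label{rem:finite}
Every finite game satisfies Assumption~1. Indeed, sorting each of the numbers $p(y|x,a,\mu)$ and
$c(x,a,\mu)$ into intervals of length $r/|\sX|$ gives
\begin{equation}\label{eq:Mfinite}
\log M(r)\le 2|\sX|^2|\sA|\log(3|\sX|/r).
\end{equation}
If all transition probabilities are at least $\alpha$, then Assumption~2 holds with $m$ uniform and
$B=|\sX|$.
\end{remark}

\begin{remark}
When $\sX$ is compact, Assumption~1 follows from the uniform continuity in $\mu$ imposed in
\cite[Assumption~2-(h)]{SBR}. For a noncompact example, take
$x(t+1)=F(x(t),a(t),g(e_t))+w(t)$ on $\R$, with standard normal noise and cost $c_0(x,a,g(\mu))$. Let $g$
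be any bounded Borel map into $\R^d$, let $F$ be bounded, and let $F$ and $c_0$ be uniformly continuous in
their last argument, uniformly in $(x,a)$. Then both assumptions hold, with $m(dy)$ proportional to
$\exp(-(|y|+\sup|F|)^2/2)\,dy$.
\end{remark}

\begin{remark}
A mean-field equilibrium need not exist under these assumptions. Let $\sX=\sA=\{0,1\}$, let the next
state equal the action with probability $3/4$, and charge one unit for occupying the majority state, with
ties counted for state $1$. Whichever state has the majority at time $1$ in a candidate flow, the best
response gives it mass $1/4$.
\end{remark}

\section{Single-Agent Problems and Sparse Rounding}\label{sec:round}

In this section Assumption~1 is in force. Fix an integer $\ell\ge1$ and numbers $r,\eta\in(0,1)$. Choose
one point in each set of the partition in Assumption~1, and let $\varphi(\mu)$ be the point chosen in the
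set that contains $\mu$. We apply $\varphi$ to sequences term by term. The set
$\sV=\varphi(\cP(\sX))^\ell$ has at most $D=M(r)^\ell$ elements.

A \emph{plan} is a sequence $\theta=(\theta_0,\dots,\theta_{\ell-1})$ of Borel kernels on $\sA$ given
$\sX$. Given an environment $v=(v_0,\dots,v_{\ell-1})\in\cP(\sX)^\ell$ and $\nu\in\cP(\sX)$, the
\emph{single-agent chain} is
\[
x_0\sim\nu,\qquad a_j\sim\theta_j(\cdot|x_j),\qquad x_{j+1}\sim p(\cdot|x_j,a_j,v_j).
\]
Put $C_j(\theta,v,\nu)=E[c(x_j,a_j,v_j)]$ for $j<\ell$. This depends on $v$ only through
$v_0,\dots,v_j$. Coupling two chains one step at a time gives
\begin{equation}\label{eq:quant}
|C_j(\theta,v,\nu)-C_j(\theta,\varphi(v),\nu)|\le(j+1)r\le\ell r .
\end{equation}
Now fix $\nu$ and weights $w_j\ge0$ with $\sum_{j<\ell}w_j\le1$. For $v\in\sV$ and $\rho\in\cP(\sV)$,
set
\begin{equation}\label{eq:U}
U(\theta,v)=\sum_{j<\ell}w_jC_j(\theta,v,\nu),\qquad
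U(\theta,\rho)=\sum_{v\in\sV}\rho(v)U(\theta,v).
\end{equation}
Thus $U(\theta,\rho)$ is the cost of $\theta$ in a random environment that the agent does not observe,
and $|U(\theta,\rho)-U(\theta,\rho')|\le\|\rho-\rho'\|$. Finally, define
\begin{equation}\label{eq:nk}
n=\min\bigl\{\lceil1/\eta\rceil^{D},\,|\sA|^{\ell|\sX|}\bigr\},\qquad
q=\bigl\lfloor2\eta^{-2}\log^3(2n)\bigr\rfloor+1,\qquad
k=\bigl\lceil3(q\log D+1)\bigr\rceil,
\end{equation}
where the second entry of the minimum is omitted unless the game is finite. These numbers do not depend on
$\nu$ or on the weights.

The main result of this section assigns to each of $N$ agents a deterministic plan that is nearly optimal
for the environment which the plans jointly create.

\begin{proposition}\label{prop:round}
There is a set $\Theta$ of at most $n$ deterministic plans with the following property. Let
$Q:\Theta^N\to\cP(\sV)$ satisfy $\|Q(\bth)-Q(\bth')\|\le\gamma$ whenever $\bth$ and $\bth'$ differ in one
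coordinate. Then there is $\bth=(\theta^1,\dots,\theta^N)\in\Theta^N$ such that
\[
U(\theta^i,Q(\bth))\le U(\theta',Q(\bth))+2\eta+2k\gamma
\qquad\text{for every $i$ and every plan $\theta'$.}
\]
\end{proposition}

The rounding in \cite{AS} would give an error of order $n\gamma$. The next lemma, which holds for any
matrix with entries in $[0,1]$, replaces $n$ by $k$.

\begin{lemma}\label{lem:sparse}
Let $U:\Theta\times\sV\to[0,1]$, with $|\Theta|\le n$ and $|\sV|\le D$. There is $g:\Theta\to[0,\eta]$
such that, for every $\rho\in\cP(\sV)$, the function $U(\cdot,\rho)-g$ has at most $k$ minimizers.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Each kernel $\theta'_j(\cdot|x)$ is the law of $f_j(x,u_j)$ for a Borel map $f_j$ and a uniform variable
$u_j$ \cite[Lemma~3.22]{Kal}. The single-agent chain uses each kernel once. Conditioning on independent
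$u_0,\dots,u_{\ell-1}$ therefore writes $U(\theta',\rho)$ as an average of costs of deterministic plans.
Divide $[0,1]^{\sV}$ into at most $\lceil1/\eta\rceil^D$ cubes of side at most $\eta$. For each cube that
contains the vector $U(\theta,\cdot)$ of some deterministic plan, put one such plan in $\Theta$. Then
$|\Theta|\le n$, and
\begin{equation}\label{eq:complete}
\min_{\theta\in\Theta}U(\theta,\rho)\le U(\theta',\rho)+\eta
\qquad\text{for all plans $\theta'$ and all $\rho\in\cP(\sV)$.}
\end{equation}

Order $\Theta$. Given $\lambda\in\cP(\Theta)$, cut $[0,N]$ into consecutive intervals $I_\theta$ of
lengths $N\lambda(\theta)$, and let $\lambda^i(\theta)$ be the length of $I_\theta\cap[i-1,i]$. Each
$\lambda^i$ is a probability on $\Theta$ that depends continuously on $\lambda$, and its support is
contained in that of $\lambda$. Let $\bar Q(\lambda)$ be the mean of $Q$ under
$\lambda^1\otimes\dots\otimes\lambda^N$. This is also continuous in $\lambda$.

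Take $g$ from Lemma~\ref{lem:sparse}. By Kakutani's fixed point theorem, some $\lambda$ is supported on
the minimizers of $U(\cdot,\bar Q(\lambda))-g$. Its support has at most $k$ points, so at most $k-1$ of
the $\lambda^i$ are not point masses. Pick any $\theta^i$ in the support of $\lambda^i$. Every point in
the support of the product measure differs from $\bth$ in fewer than $k$ coordinates, whence
$\|Q(\bth)-\bar Q(\lambda)\|\le k\gamma$. Since $0\le g\le\eta$, inequality \eqref{eq:complete} gives
$U(\theta^i,\bar Q(\lambda))\le U(\theta',\bar Q(\lambda))+2\eta$. Replacing $\bar Q(\lambda)$ by
$Q(\bth)$ changes each side by at most $k\gamma$.
\end{proof}

\section{Existence of Approximate Markov-Nash Equilibria}\label{sec:exist}

The first theorem below is the main result of the paper.

\begin{theorem}\label{thm:noise}
Suppose Assumptions~1 and~2 hold, and let $\eps\in(0,1)$. There is $N_1$, depending only on $\eps$,
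$\alpha$, $B$, and the function $M$, such that for every $\beta\in(0,1)$ and every
\[
N\ \ge\ N_1+\frac{8B}{\alpha^2\eps^2(1-\beta)},
\]
the $N$-agent game has an $\eps$-Markov-Nash equilibrium in deterministic policies. For finite games one
can take for $N_1$ a fixed polynomial in $|\sX|$, $|\sA|$, $B$, $1/\alpha$, and $1/\eps$.
\end{theorem}

For finite games the threshold therefore remains polynomial in $H$ under the unnormalized cost of
\cite{SBR}. Without noise, existence survives but the bound is much larger.

\begin{theorem}\label{thm:general}
Suppose Assumption~1 holds and $\sA$ is finite. Then $N(\eps)<\infty$ for all $\eps,\beta\in(0,1)$. If
$\sX$ is also finite, then $\log N(\eps)\le CH\log(2H)$, where $C$ depends only on $|\sX|$, $|\sA|$, and
$\eps$.
\end{theorem}

\subsection*{Proof of Theorem~\ref{thm:noise}}

We make no attempt to control the trajectory of $(e_t)$, which may be unstable, and work only with its law.
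We first show that one agent barely changes this law over $o(N)$ periods. Next, an agent forgets its own
state quickly, so its cost splits over time blocks whose length does not depend on $\beta$. Finally, the
environment in a block is unaffected by later decisions, so Proposition~\ref{prop:round} can be applied
to the blocks one after another. Set
\begin{equation}\label{eq:param}
\ell=\Bigl\lceil\frac{16}{\alpha\eps}\Bigr\rceil,\qquad
r=\frac{\eps}{48\ell^2},\qquad
\eta=\frac{\eps}{16},\qquad
M=M(r),\qquad
\kappa=\frac{B}{\alpha^2N}.
\end{equation}
Put $m_0=\mu_0$ and $m_t=m$ for $t\ge1$.

Fix a profile $\bpi$ and an agent $i$. Let $P^{\bpi}_s$ be the law of the modified system in which
Agent~$i$ is \emph{invisible from time $s$ on}: for each $t\ge s$, the atom $x_i(t)$ in $e_t$ is replaced
by a fresh sample from $m_t$. All agents, including Agent~$i$, move and pay according to this modified
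$e_t$.

We realize all of these systems as follows. Write $p=\alpha m+(1-\alpha)\tilde p$, where $\tilde p$ is
again a transition kernel. Draw in advance independent Bernoulli$(\alpha)$ variables $\zeta_j(t)$, for
$j\ne i$ and $t\ge1$, and set $\zeta_j(0)=1$. Sample $x_j(t)$ from $m_t$ if $\zeta_j(t)=1$, and from
$\tilde p$ otherwise. Let
\[
R_t=\{j\ne i:\zeta_j(t)=\zeta_j(t+1)=1\},\qquad d_t=|R_t|+1 .
\]
Given $\zeta$, the states at time $t$ of the agents in $R_t$ are independent samples from $m_t$. These
states are discarded at time $t+1$ and policies are Markov, so they affect the future only through $e_t$.
The variable $|R_t|$ is binomial, with $N-1$ trials and a success probability $\alpha'\ge\alpha^2$. Hence
\begin{equation}\label{eq:pool}
E\Bigl[\frac{B}{d_t}\Bigr]=B\,\frac{1-(1-\alpha')^N}{\alpha'N}\le\kappa .
\end{equation}
The set $R_t$ is a dynamic version of the ``privacy blanket'' of \cite{BBGN}.

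\begin{lemma}\label{lem:hide}
For $s\le t$, the laws of $(e_0,\dots,e_t)$ under $P^{\bpi}$ and $P^{\bpi}_s$ are within
$\sqrt{\kappa(t-s+1)/2}$ in total variation. If $\bpi'$ differs from $\bpi$ only in the kernels
$\pi^i_u$ with $u\ge s$, then the laws of $(e_0,\dots,e_t)$ under $P^{\bpi}$ and $P^{\bpi'}$ are within
$\sqrt{2\kappa(t-s+1)}$.
\end{lemma}

\begin{proof}
Condition on $\zeta$. Let $Z_u$ consist of the labeled states $x_j(u)$, $j\notin R_u\cup\{i\}$, together
with the other $d_u$ atoms of $e_u$ listed in a uniformly random order. Then $e_u$ is a function of $Z_u$,
and $(Z_0,\dots,Z_{s-1})$ has the same law in both systems.

Let $u\ge s$. Given all states and atoms before time $u$, the atoms of $e_u$ are independent. If $j\ne i$
and $\zeta_j(u)=1$, then $x_j(u)$ has law $m_u$. If $\zeta_j(u)=0$, then $j\notin R_{u-1}$, so the law
\[
\int\tilde p(\cdot|x_j(u-1),a,e_{u-1})\,\pi^j_{u-1}(da|x_j(u-1))
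\]
of $x_j(u)$ is a function of $Z_{u-1}$. Thus only the law of the atom of Agent~$i$ can depend on
information missing from $Z_0,\dots,Z_{u-1}$. Consequently the atoms are still independent given
$Z_0,\dots,Z_{u-1}$, and those with $j\ne i$ have the same conditional laws in both systems.

Under $P^{\bpi}_s$, the atom of Agent~$i$ has law $m_u$. Under $P^{\bpi}$ it has a conditional density $f$
with respect to $m_u$, and $\int f^2\,dm_u\le B$, because this bound is preserved by mixing. (For $u=0$ we
have $f=1$.) If $y_1,\dots,y_{d_u}$ are the shuffled atoms, the likelihood ratio of the two conditional
laws of $Z_u$ is therefore $d_u^{-1}\sum_jf(y_j)$. Under the second law the $y_j$ are i.i.d., so this
ratio has variance at most $B/d_u$. The variance of a likelihood ratio bounds the relative entropy. By
the chain rule and \eqref{eq:pool}, the relative entropy between the two laws of $(\zeta,Z_0,\dots,Z_t)$
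is at most $\kappa(t-s+1)$. Pinsker's inequality gives the first assertion.

The sequence $(e_u)$ has the same law under $P^{\bpi}_s$ and $P^{\bpi'}_s$, so the second assertion
follows from the triangle inequality.
\end{proof}

Block $b\ge0$ consists of the times $b\ell,\dots,b\ell+\ell-1$. Write
\[
\Phi_b=\varphi(e_{b\ell},\dots,e_{b\ell+\ell-1})\in\sV,\qquad
\pi^i[b]=(\pi^i_{b\ell},\dots,\pi^i_{b\ell+\ell-1}).
\]
Lemma~\ref{lem:hide} says nothing about the dependence between $x_i(t)$ and $e_t$, of which $x_i(t)$ is an
atom. The next lemma removes that dependence from the cost. Its last step is a mutual information
estimate of the kind used for generalization errors in \cite{XR,BZV}.

\begin{lemma}\label{lem:decouple}
Let $\Delta=3\ell^2r+\ell\sqrt{2\kappa\ell\log M}$. For $t=b\ell+j$ with $0\le j<\ell$,
\[
\Bigl|E^{\bpi}\bigl[c(x_i(t),a_i(t),e_t)\bigr]
-E^{\bpi}\bigl[C_j(\pi^i[b],\Phi_b,m_{b\ell})\bigr]\Bigr|
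\le\Delta+\mathbf 1_{\{b\ge1\}}(1-\alpha)^j .
\]
\end{lemma}

\begin{proof}
Put $s=b\ell$. For $s\le u\le t+1$, let $\bar c_u$ be the expectation of $c(x_i(t),a_i(t),e_t)$ under
$P^{\bpi}_u$. Then $\bar c_{t+1}$ is the true expected cost.

Under $P^{\bpi}_s$, the random choices of Agent~$i$ from $a_i(s)$ onward do not affect the flow $(e_u)$.
Given $x_i(s)$ and the flow, the agent therefore follows the single-agent chain, and $\bar c_s$ is the
expectation of $C_j(\pi^i[b],(e_s,\dots,e_{s+\ell-1}),\delta_{x_i(s)})$. If $s=0$, then $x_i(0)$ is
independent of the flow, and $\delta_{x_i(0)}$ may be replaced by $m_0$ without error. If $s>0$, replacing
$\delta_{x_i(s)}$ by $m$ costs at most $(1-\alpha)^j$, since $p\ge\alpha m$. Using \eqref{eq:quant} and
then Lemma~\ref{lem:hide}, we obtain
\begin{equation}\label{eq:start}
\bigl|\bar c_s-E^{\bpi}[C_j(\pi^i[b],\Phi_b,m_s)]\bigr|
\le\mathbf 1_{\{b\ge1\}}(1-\alpha)^j+\ell r+\sqrt{\kappa\ell/2}.
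\end{equation}

We next compare $\bar c_u$ and $\bar c_{u+1}$ for $s\le u\le t$. Let $y=x_i(u)$ and
$\Psi=\varphi(e_u,\dots,e_t)$. Let $h(y,\Psi)\in[0,1]$ be the expected cost at time $t$ of the
single-agent chain that starts from $y$ at time $u$ and uses $\pi^i_u,\dots,\pi^i_t$ in the environment
$\Psi$. Under both $P^{\bpi}_u$ and $P^{\bpi}_{u+1}$, the choices of Agent~$i$ from $a_i(u)$ onward do not
affect the flow. By \eqref{eq:quant}, each of $\bar c_u$ and $\bar c_{u+1}$ is within $\ell r$ of the
corresponding expectation of $h(y,\Psi)$.

Condition on $\zeta$, on all states before time $u$, and on the states at time $u$ of the agents outside
$R_u\cup\{i\}$. These data have the same law in the two systems. Given them, $y$ has a density $f$ with
$\int f^2\,dm_u\le B$. Write $d=d_u$, and let $y_1,\dots,y_d$ be the remaining atoms of $e_u$, with $y_1$
the atom in the place of Agent~$i$. The points $y_2,\dots,y_d$ are i.i.d.\ with law $m_u$ and independent
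of $y$. Under $P^{\bpi}_{u+1}$ we have $y_1=y$, whereas under $P^{\bpi}_u$ the point $y_1$ is one more
independent sample from $m_u$. In both systems $y,y_1,\dots,y_d$ affect $\Psi$ only through $e_u$. Hence
the conditional law of $\Psi$ is given in both by the same symmetric kernel $K(\cdot|y_1,\dots,y_d)$.

Let $K_1(\cdot|y_1)$ be the average of $K$ over $y_2,\dots,y_d$, and let
$\bar K=\int K_1(\cdot|y)\,m_u(dy)$. Let $Y_1,\dots,Y_d$ be i.i.d.\ with law $m_u$, and draw $\Psi'$ from
$K(\cdot|Y_1,\dots,Y_d)$. By the Cauchy--Schwarz and Pinsker inequalities, the two conditional
expectations of $h(y,\Psi)$ differ by at most
\[
\int f(y)\,\|K_1(\cdot|y)-\bar K\|\,m_u(dy)\le\sqrt{B\,I(Y_1;\Psi')/2}.
\]
Independence of the $Y_j$ and symmetry of $K$ give
$d\,I(Y_1;\Psi')\le I(Y_1,\dots,Y_d;\Psi')\le\ell\log M$. Removing the conditioning by Jensen's
inequality and \eqref{eq:pool}, we find
\[
|\bar c_{u+1}-\bar c_u|\le2\ell r+\sqrt{\kappa\ell(\log M)/2}.
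\]
Sum over the at most $\ell$ values of $u$, add \eqref{eq:start}, and use $\log M\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $U_b$ be the function \eqref{eq:U} with $\nu=m_{b\ell}$ and $w_j=(1-\beta)\beta^j/(1-\beta^\ell)$.
Let $\rho_b^{\bpi}$ be the law of $\Phi_b$ under $P^{\bpi}$. For a Markov policy $\pi$, define
\[
\mathcal U(\pi,\bpi)=\sum_{b\ge0}(1-\beta^\ell)\beta^{b\ell}\,U_b(\pi[b],\rho^{\bpi}_b).
\]
The weights in this sum add up to one. Since $1-\beta^\ell\ge\ell\beta^\ell(1-\beta)$, we have
\[
\sum_{b\ge1}\sum_{j<\ell}(1-\beta)\beta^{b\ell+j}(1-\alpha)^j
\le\frac{(1-\beta)\beta^\ell}{\alpha(1-\beta^\ell)}\le\frac1{\alpha\ell}.
\]
Lemma~\ref{lem:decouple} therefore gives, for every profile and every agent,
\begin{equation}\label{eq:JU}
|J_i(\bpi)-\mathcal U(\pi^i,\bpi)|\le\Delta+\frac1{\alpha\ell}.
\end{equation}

We construct $\bpi$ by induction on the block. Suppose that plans have been chosen for all blocks before
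$b$. Let $\Theta_b$ be the set that Proposition~\ref{prop:round} provides for $U_b$. For
$\bth\in\Theta_b^N$, let $Q(\bth)$ be the law of $\Phi_b$ when the agents use $\bth$ in block $b$. This law
does not depend on later blocks. By Lemma~\ref{lem:hide}, the proposition applies with
$\gamma=\sqrt{2\kappa\ell}$, and we assign the plans that it yields. The induction produces a
deterministic profile $\bpi$ such that
\begin{equation}\label{eq:opt}
\mathcal U(\pi^i,\bpi)\le\mathcal U(\pi',\bpi)+2\eta+2k\sqrt{2\kappa\ell}
\end{equation}
for every $i$ and every Markov policy $\pi'$.

Let $\bpi'=(\bpi_{-i},\pi')$. The term of $\mathcal U$ belonging to time $t=b\ell+j$ involves only the
law of $(e_0,\dots,e_t)$. By Lemma~\ref{lem:hide} with $s=0$ and Jensen's inequality,
\begin{equation}\label{eq:influence}
|\mathcal U(\pi',\bpi)-\mathcal U(\pi',\bpi')|
\le(1-\beta)\sum_{t\ge0}\beta^t\sqrt{2\kappa(t+1)}\le\sqrt{2\kappa H}.
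\end{equation}
Apply \eqref{eq:JU} to both $\bpi$ and $\bpi'$, and combine it with \eqref{eq:opt} and
\eqref{eq:influence}:
\[
J_i(\bpi)-J_i(\bpi')
\le\frac2{\alpha\ell}+6\ell^2r+2\eta
+2\sqrt{2\kappa\ell}\,\bigl(k+\ell\sqrt{\log M}\bigr)+\sqrt{2\kappa H}.
\]
By \eqref{eq:param}, each of the first three terms is at most $\eps/8$. The last is at most $\eps/2$ when
$N\ge8BH/(\alpha\eps)^2$. The fourth is at most $\eps/8$ when
\[
N\ge512\,B\ell\,\bigl(k+\ell\sqrt{\log M}\bigr)^2/(\alpha\eps)^2 .
\]
Since $n\le\lceil1/\eta\rceil^D$, the right side is bounded in terms of $\eps$, $\alpha$, $B$, and the
function $M$ alone. For a finite game, $\log n\le\ell|\sX|\log|\sA|$ and $\log D=\ell\log M$, so
\eqref{eq:Mfinite} and \eqref{eq:nk} give the polynomial bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general}}

Here we use a single long block, and the agents supply the noise themselves. Set
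\[
\ell=\lceil H\log(8/\eps)\rceil,\qquad\eta=\eps/8,\qquad r=\eta/\ell,
\]
so that $\beta^\ell\le\eta$. Define $U$ by \eqref{eq:U} with $\nu=\mu_0$ and $w_j=(1-\beta)\beta^j$, and
take $\Theta$ from Proposition~\ref{prop:round}. For $\theta\in\Theta$, let $\tilde\theta$ be the plan that,
at each time, chooses a uniform action with probability $\eta/\ell$ and otherwise follows $\theta$. Then
$|U(\tilde\theta,v)-U(\theta,v)|\le\eta$. Let $\Phi=\varphi(e_0,\dots,e_{\ell-1})$, and let $\hat J_i$ be
the part of $J_i$ incurred before time $\ell$. Put
\[
\Lambda=(|\sA|\ell/\eta)^\ell,\qquad\sigma=\sqrt{n\Lambda/N}.
\]

\begin{lemma}\label{lem:tremble}
Suppose that each agent $j\ne i$ uses a plan $\tilde\theta^j$ with $\theta^j\in\Theta$. Let
$\rho_{\theta'}$ be the law of $\Phi$ when Agent~$i$ uses the plan $\theta'$. Then
\begin{itemize}
\item[(i)] $\|\rho_{\theta'}-\rho_{\theta''}\|\le2\sigma$ for any two plans $\theta',\theta''$;
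\item[(ii)] $|\hat J_i-U(\theta',\rho_{\theta'})|\le\eta+D\ell\sigma$ when Agent~$i$ uses $\theta'$.
\end{itemize}
\end{lemma}

\begin{proof}
Some plan $\tilde\theta$ is used by at least $(N-1)/n$ of the other agents. Let $S$ consist of these
agents and Agent~$i$, so that $|S|\ge N/n$. Let $P^0$ be the law of play before time $\ell$ when Agent~$i$
also uses $\tilde\theta$. It is invariant under permutations of $S$. For $j\in S$, define
\[
L_j=\prod_{t<\ell}\frac{\theta'_t(a_j(t)|x_j(t))}{\tilde\theta_t(a_j(t)|x_j(t))}\in[0,\Lambda].
\]
Then $L_jP^0$ is the law of play when $j$ switches to $\theta'$. For $j\ne j'$, the law when both switch
is $L_jL_{j'}P^0$. Hence $E^0[L_j]=E^0[L_jL_{j'}]=1$ and $E^0[L_j^2]\le\Lambda$. Since $\Phi$ is invariant
under permutations, every $\sV'\subset\sV$ satisfies
\[
\bigl|\rho_{\theta'}(\sV')-P^0(\Phi\in\sV')\bigr|
=\Bigl|E^0\Bigl[\mathbf 1_{\{\Phi\in\sV'\}}\frac1{|S|}\sum_{j\in S}(L_j-1)\Bigr]\Bigr|
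\le\sqrt{\Lambda/|S|}\le\sigma .
\]
As $P^0$ does not depend on $\theta'$, this proves (i).

For $v\in\sV$, define the cost-to-go functions $h^v_t:\sX\times\sA\to[0,1]$ of $\theta'$ by $h^v_\ell=0$
and
\[
h^v_t(x,a)=w_tc(x,a,v_t)+\int\bar h^v_{t+1}(y)\,p(dy|x,a,v_t),
\]
where $\bar h^v_t(y)=\sum_ah^v_t(y,a)\theta'_t(a|y)$ for $t<\ell$ and $\bar h^v_\ell=0$. Note that
$\int\bar h_0^v\,d\mu_0=U(\theta',v)$. Put
\[
Y_j^v=\sum_{t<\ell}\Bigl(h^v_t(x_j(t),a_j(t))
-\int\bar h^v_t(y)\,p(dy|x_j(t-1),a_j(t-1),e_{t-1})\Bigr),
\]
with $\mu_0$ in place of $p$ when $t=0$. Then $|Y^v_j|\le\ell$. Substituting the recursion for $h^v_t$,
taking $v=\Phi$, and using Assumption~1, we get
\begin{equation}\label{eq:tele}
\Bigl|\sum_{t<\ell}w_tc(x_i(t),a_i(t),e_t)-U(\theta',\Phi)-Y_i^\Phi\Bigr|\le\ell r=\eta .
\end{equation}

Fix $v$. When distinct agents $j$ and $j'$ both use $\theta'$, the summands of $Y_j^v$ and $Y_{j'}^v$ are
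martingale differences, and the two summands at time $t$ are conditionally independent given the past.
Thus $E^0[L_jY_j^vL_{j'}Y_{j'}^v]=0$. Also $E^0[(L_jY_j^v)^2]\le\ell^2\Lambda$. By symmetry,
\[
\bigl|E^0[L_iY_i^\Phi]\bigr|
=\Bigl|E^0\Bigl[\frac1{|S|}\sum_{j\in S}L_jY_j^\Phi\Bigr]\Bigr|
\le\sum_{v\in\sV}E^0\Bigl|\frac1{|S|}\sum_{j\in S}L_jY_j^v\Bigr|\le D\ell\sigma .
\]
Taking expectations in \eqref{eq:tele} under $L_iP^0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Q(\bth)$ be the law of $\Phi$ under the plans $\tilde\theta^1,\dots,\tilde\theta^N$. By
Lemma~\ref{lem:tremble}(i), Proposition~\ref{prop:round} applies with $\gamma=2\sigma$ and yields some
$\bth$. Let Agent~$i$ follow $\tilde\theta^i$ before time $\ell$ and any Markov policy afterward. If a
deviation $\pi'$ begins with the plan $\theta'$, then Lemma~\ref{lem:tremble} gives
\begin{align*}
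J_i(\bpi)&\le\beta^\ell+U(\theta^i,Q(\bth))+2\eta+D\ell\sigma,\\
J_i(\bpi_{-i},\pi')&\ge U(\theta',Q(\bth))-2\sigma-\eta-D\ell\sigma .
\end{align*}
The gain from deviating is thus at most $6\eta+(4k+2+2D\ell)\sigma$. This is at most $\eps$ when
$N\ge16n\Lambda(4k+2+2D\ell)^2/\eps^2$. For a finite game, \eqref{eq:Mfinite} and \eqref{eq:nk} show that
the logarithms of $n$, $\Lambda$, $D$, and $k$ are all $O(\ell\log(2\ell))$, with constants that depend
only on $|\sX|$, $|\sA|$, and $\eps$.
\end{proof}

\section{Examples}\label{sec:ex}

This section gives three examples. The first two match the bounds of Section~\ref{sec:exist}, and in them
the game depends on $\beta$. The third is a single game. The letters $k$, $n$, $q$, and $w$ no longer have
their earlier meanings.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1,L_0,N_2>0$ and $\beta_0<1$ for which the following hold.
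\begin{itemize}
\item[(a)] For each $\beta\ge\beta_0$ there is a game with $18$ states and $2$ actions, with all
transition probabilities at least $1/64$, and with $p$ and $c$ both $L_0$-Lipschitz in $\mu$, that has no
$10^{-3}$-Markov-Nash equilibrium for $N=\lfloor c_0H\rfloor$.
\item[(b)] For each $\beta\ge\beta_0$ there is a game with $55$ states and $4$ actions that has no
$10^{-2}$-Markov-Nash equilibrium for some $N\ge H^{H/5}$.
\item[(c)] There is a game with $5$ states and $2$ actions, with all transition probabilities at least
$1/12$, and with $p$ and $c$ Lipschitz in $\mu$, in which no symmetric profile is a
$10^{-3}$-Markov-Nash equilibrium whenever $N_2\le N\le e^{c_1H}$.
\end{itemize}
\end{theorem}

In the game of part (c), every mean-field equilibrium policy fails throughout the stated range, while
Theorem~\ref{thm:noise} provides an approximate equilibrium from $N=O(H)$ on. Parts (a) and (b), together
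with Theorems~\ref{thm:noise} and~\ref{thm:general} and Remark~\ref{rem:finite}, give the following.

\begin{corollary}
Fix $0<\eps\le10^{-3}$, $0<\alpha\le1/64$, and integers $S\ge55$ and $A\ge4$. As $\beta\to1$, the supremum
of $N(\eps)$ over all games with at most $S$ states and at most $A$ actions is $\exp(\Theta(H\log H))$.
Over those games whose transition probabilities are all at least $\alpha$, it is $\Theta(H)$.
\end{corollary}

\subsection*{Proof of Theorem~\ref{thm:lower}(a)}

Half of the population stores a clock and an angle. The angle integrates the behavior of the other half
for a time of order $N$, which is long enough for any one agent to steer it. We use large constants $K$ and
$L$, with $L$ an integer, and a small constant $c_0$, all fixed at the end. Let $N=\lfloor c_0H\rfloor$.
The letter $C$ denotes absolute constants that do not depend on $K,L,c_0$, and $o(1)$ refers to
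$H\to\infty$.

\smallskip
\noindent\emph{The game.} Let $\sA=\{\pm1\}$ and $\sX=\{\pm1\}\cup(\{1,\dots,8\}\times\{\pm1\})$. Put
$\xi(x)=x$ for $x=\pm1$ and $\xi(x)=0$ otherwise. Define
\[
\bar\xi(\mu)=\mu(1)-\mu(-1),\qquad Y_k(\mu)=32\bigl(\mu(k,1)-\mu(k,-1)\bigr),\quad k=1,\dots,8 .
\]
For maps $F:\cP(\sX)\to[-1,1]^8$ and $W:\cP(\sX)\to[-1,1]$ to be specified, and $y=\pm1$, let
\[
p(y|x,a,\mu)=\tfrac14\bigl(1+\tfrac12|\xi(x)|\,ay\bigr),\qquad
p((k,y)|x,a,\mu)=\tfrac1{32}\bigl(1+\tfrac12yF_k(\mu)\bigr).
\]
The cost is $c=(5+\tilde c)/10$, where $\tilde c(x,\mu)=\xi(x)(4\bar\xi(\mu)-W(\mu))$. Given the past,
$Y(e_{t+1})$ has mean $F(e_t)$, and each of its coordinates is an average of $N$ independent variables
with values in $[-32,32]$.

Let $n$ be the least integer with $(n+1)^4\ge KN$, and put $T=(n+1)^4-1$. For large $H$ we have
$T+1\le2KN$. List the grid $\{0,\frac1n,\dots,1\}^4$ in snake order as $g_0,\dots,g_T$, so that
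consecutive points are neighbors and the first coordinate $w_t$ of $g_t$ is nonincreasing, from $1$ to
$0$. Put $g_t=g_T$ for $t>T$. Then $\sum_{t=1}^Tw_t=(T-1)/2\ge KN/4$. Let
$\Gamma(z)=(e^{\mathrm iz},e^{\mathrm iLz})\in\mathbb C^2=\R^4$.

Let $\mathcal O$ be the set of $\mu$ with two properties. First, $(Y_1,\dots,Y_4)(\mu)$ is within $1/(4n)$,
in the maximum norm, of some $g_t$ with $t\le T$. This determines $t=t(\mu)$. Second,
$(Y_5,\dots,Y_8)(\mu)=(u,v)\in\mathbb C^2$ is within $1/(10L)$, in each complex coordinate, of some
$\Gamma(z_0)$. On $\mathcal O$ set
\[
z(\mu)=z_0+L^{-1}\arg(ve^{-\mathrm iLz_0})\pmod{2\pi}.
\]
This is the unique solution of $e^{\mathrm iLz}=v/|v|$ at distance less than $\pi/L$ from $\arg u$. It is
therefore independent of the choice of $z_0$, and is a smooth function of $(u,v)$ on a neighborhood of a
compact set that depends only on $L$. With $G=32\pi/K$, define on $\mathcal O$
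\[
F(\mu)=\Bigl(g_{t(\mu)+1},\ \Gamma\bigl(z(\mu)+Gw_{t(\mu)}\bar\xi(\mu)\bigr)\Bigr),\qquad
W(\mu)=\cos z(\mu).
\]
If $t(\mu)=t$ and $t(\mu')=t'$ differ, then $|g_t-g_{t'}|_\infty\le2|Y(\mu)-Y(\mu')|_\infty$ and
$|g_{t+1}-g_{t'+1}|_\infty\le3|g_t-g_{t'}|_\infty$. So $F$ and $W$ are Lipschitz on $\mathcal O$, with
constants that depend only on $K$ and $L$. Extend each coordinate to $\cP(\sX)$ with the same constant by
McShane's theorem, and truncate to $[-1,1]$. Finally, let $\mu_0(\pm1)=1/4$, and let $\mu_0(k,y)$ be given
by the formula for $p$ with $(g_0,\Gamma(0))$ in place of $F(\mu)$.

\smallskip
\noindent\emph{The stored angle.} The following estimates hold under every profile. Let $\mathcal E_t$ be
the event that, at all times up to $t$, each coordinate of $Y$ is within $\min\{1/(4n),1/(20L)\}$ of its
conditional mean. Since $n\le(KN)^{1/4}$, Hoeffding's inequality gives
$P(\mathcal E_t^c)\le16(t+1)\exp(-\sqrt{N/K}/C)$ for large $H$. Hence
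$(1-\beta)\sum_t\beta^tP(\mathcal E_t^c)=o(1)$. On $\mathcal E_t$, induction shows that
$e_s\in\mathcal O$ and $t(e_s)=\min\{s,T\}$ for $s\le t$, and that
\[
z(e_t)=G\sum_{s<t}w_s\bar\xi(e_s)+\frac1L\sum_{s\le t}\arg(1+\chi_s)\pmod{2\pi}.
\]
Here $1+\chi_s$ is the last complex coordinate of $Y(e_s)$ divided by its conditional mean, which has
modulus one. We set $\chi_s=0$ outside $\mathcal E_{s-1}$, with $\mathcal E_{-1}$ the sure event. The
$\chi_s$ are martingale differences with $E|\chi_s|^2\le C/N$, and
$|\arg(1+\chi)-\operatorname{Im}\chi|\le|\chi|^2$ for $|\chi|\le1/2$. For $t>T$ the first term equals
$\Sigma=G\sum_{s\le T}w_s\bar\xi(e_s)$. It follows that
\begin{equation}\label{eq:angle}
(1-\beta)\sum_{t>T}\beta^tE|W(e_t)-\cos\Sigma|
\le\frac CL\Bigl(\sqrt{\frac HN}+\frac HN\Bigr)+o(1)\le\frac C{Lc_0}+o(1).
\end{equation}

Write $\xi_j(t)=\xi(x_j(t))$. An action matters only when $\xi_j(t)\ne0$, and then $x_j(t)=\xi_j(t)$.
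Hence the $\xi_j$ are independent Markov chains, and the law of $\xi_j$ depends only on $\pi^j$. From any
state such a chain moves to $0$ with probability $1/2$, so
$|\operatorname{Cov}(\xi_j(s),\xi_j(t))|\le2\cdot2^{-|t-s|}$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}\Sigma\le6G^2(T+1)/N\le C/K .
\end{equation}

\smallskip
\noindent\emph{A profitable deviation.} Fix any profile, and let $\tilde J_j=10J_j-5$. At every time,
\[
\frac1N\sum_j\tilde c(x_j(t),e_t)=4\bar\xi(e_t)^2-W(e_t)\bar\xi(e_t)\ge-\frac1{16}.
\]
So some agent $i$ has $\tilde J_i\ge-1/16$. For $\omega=\pm1$, let this agent deviate as follows. Before
time $T$ it ignores its state and draws independent actions with mean $\bar a\in[-1,1]$. From time $T$ on
it plays $\omega$. Then $E\xi_i(t)=\bar a/8$ for $1\le t\le T$, and $E\xi_i(t)=\omega/8$ for $t>T$. Thus
$E\Sigma$ is an affine function of $\bar a$ with slope at least $GK/32=\pi$. We can therefore choose
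$\bar a$ so that $\cos(E\Sigma)=\omega$. For $t>T$, independence gives
\[
E\,\tilde c(x_i(t),e_t)\le\frac\omega{2N}\sum_{j\ne i}E\xi_j(t)+\frac4N-\frac18+E|W(e_t)-\omega| .
\]
The first term cancels when we average over $\omega$. The times $t\le T$ have total weight at most
$(T+1)/H\le2Kc_0$, and $|\tilde c|\le5$. By \eqref{eq:angle} and \eqref{eq:var}, one of the two deviations
yields
\[
\tilde J_i\le-\frac18+\frac C{\sqrt K}+12Kc_0+\frac C{Lc_0}+o(1).
\]
Choose $K$, then $c_0$, then $L$, and then $\beta_0$, so that the right side is at most $-1/10$. The
deviation lowers $J_i$ by at least $(1/10-1/16)/10>10^{-3}$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}(b)}

An agent enters a contest of the rock-paper-scissors kind by repeating one action $T$ times. Its progress
is hidden from it by a random key, so it cannot enter with a small but noticeable probability without
losing its outside option. Let $T=\lfloor H/2\rfloor$ and $N=\lfloor(T/3)^{T/2}\rfloor$. Then
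$\beta^T\ge1/2$, and $N\ge H^{H/5}$ for large $H$.

\smallskip
\noindent\emph{The game.} An agent is permanently either a \emph{player}, with state in $\Z_5$, or a
\emph{clerk}, with state (key, coin, flag) in $\Z_5\times\Z_5\times\{0,1\}$. Initially it is a player in
state $0$ with probability $9/10$. Otherwise it is a clerk with key $0$, a uniform coin, and flag $0$. Let
$\sA=\{0,1,2,3\}\subset\Z_5$.

For an empirical distribution $\mu$ of $N$ points, let $K(\mu)$ be the most frequent key, let $K'(\mu)$ be
the sum of all coins in $\Z_5$, and let $t(\mu)\in\{0,\dots,T\}$ be the integer nearest to $T$ times the
fraction of clerks with flag $1$. Break ties in any fixed way. Set all three to $0$ if there are no
clerks, or if $\mu$ is not such an empirical distribution. A clerk moves to the key $K'(\mu)$, a fresh
uniform coin, and a fresh flag with mean $\min\{t(\mu)+1,T\}/T$. A player in state $x$ has \emph{status}
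$y=x-K(\mu)$. After action $a$ it moves to the state $y'+K'(\mu)$, where
\[
y'=\begin{cases}
a,&t(\mu)=0,\\
y,&t(\mu)=T,\ \text{ or }\ 0<t(\mu)<T\text{ and }a=y,\\
4,&\text{otherwise.}
\end{cases}
\]
Say that $2$ beats $1$, that $3$ beats $2$, and that $1$ beats $3$. A player with status $y\in\{1,2,3\}$
\emph{wins} if no other player has status $y$ or the status that beats $y$. This is a condition on
$(x,\mu)$, and at most one player wins. When $t(\mu)=T$, a winner receives reward $1$ and a player with
status $0$ receives $2/3$. All other rewards are zero, and the cost is one minus the reward.

\smallskip
\noindent\emph{Nonexistence.} The clerks evolve independently of all actions. By Hoeffding's inequality,
outside an event of probability at most $e^{-N/200}+2Te^{-N/(40T^2)}=o(1)$, there are at least $N/20$
clerks and $t(e_s)=s$ for all $s\le T$. All flags then equal $1$ from time $T$ on. Up to an error $o(1)$ in
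the costs, uniform over profiles, we may therefore suppose that the clock is exact, and that the keys at
times $1,2,\dots$ are i.i.d.\ uniform and independent of the roles. In that game the status of a player
depends only on the keys and its own actions. Also $J_j=1-0.9\,\beta^Tr_j$, where $r_j$ is the expected
reward of Agent~$j$ at time $T$, given that it is a player. If a $10^{-2}$-Markov-Nash equilibrium exists,
then for large $H$ no agent can raise its $r_j$ by more than $0.03$. Always playing $0$ earns $2/3$, so
$r_j>0.63$.

For $y\in\{0,1,2,3\}$, the probability that a player $j$ has final status $y$ is
\[
q_j(y)=\prod_{t<T}b_{j,t}(y),\qquad
b_{j,0}=\pi^j_0(\cdot|0),\qquad
b_{j,t}=\frac15\sum_{x\in\Z_5}\pi^j_t(\cdot|x)\quad(t\ge1).
\]
Since $\sum_yq_j(y)\ge r_j$, some $y_j$ has $q_j(y_j)\ge e^{-3}$. Then $\sum_t(1-b_{j,t}(y_j))\le3$, and
the arithmetic-geometric mean inequality gives
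\begin{equation}\label{eq:commit}
q_j(y)\le(3/T)^T\le N^{-2}\qquad\text{for }y\in\{0,1,2,3\}\setminus\{y_j\}.
\end{equation}
An agent with $y_j\ne0$ thus wins with unconditional probability at least $0.9(0.63-N^{-2})>1/2$. There
can be at most one such agent. Let $y$ beat its $y_j$, or let $y=1$ if there is no such agent.

Take an agent $i$ with $y_i=0$. By \eqref{eq:commit}, $r_i\le2/3+3N^{-2}$. If this agent always plays $y$,
then by \eqref{eq:commit} it wins with probability at least $1-2/N$, given that it is a player. This raises
$r_i$ by $1/3-o(1)$, a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}(c)}

As in \cite{YGH}, an unstable point of the population dynamics turns sampling noise into a random sign
within $O(\log N)$ periods. We use that sign to hide from each agent its own previous action.

Let $\sA=\{\pm1\}$ and $\sX=\{\circ,\,1,\,-1,\,s_1,\,s_{-1}\}$. Define $\xi$ and $\bar\xi$ as in part (a).
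Let $W(\mu)$ be $12(\mu(s_1)-\mu(s_{-1}))$ truncated to $[-1,1]$. For $y=\pm1$, put
\[
p(\circ|x,a,\mu)=\tfrac13,\qquad
p(s_y|x,a,\mu)=\tfrac16\bigl(1+\tfrac12yW(\mu)\bigr),\qquad
p(y|x,a,\mu)=\tfrac16\bigl(1+\tfrac12\mathbf 1_{\{x=\circ\}}\,ayW(\mu)\bigr).
\]
Let $\mu_0$ give mass $1/3$ to $\circ$ and $1/6$ to each other state. The cost is $c=(10+\tilde c)/20$,
where $\tilde c(x,a,\mu)=\xi(x)(9\bar\xi(\mu)-aW(\mu))$.

Merge the states $\pm1$ into one class, and let $\mathcal C$ be the resulting process of the classes of all
agents. It evolves autonomously, and it determines $W_t=W(e_t)$. Its law does not depend on the profile
and is invariant under exchanging $s_1$ with $s_{-1}$. Let $\epsilon_0=1$, and for $t\ge1$ let
$\epsilon_t=P(W_{t-1}W_t\ne1)$.

\begin{lemma}\label{lem:sat}
For every $\eta>0$ there are $N_2,c_1>0$ such that $(1-\beta)\sum_t\beta^t\epsilon_t\le\eta$ whenever
$N_2\le N\le e^{c_1H}$.
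\end{lemma}

\begin{proof}
See Appendix~\ref{app:sat}.
\end{proof}

Fix $t\ge1$. Let $I_j$ indicate that Agent~$j$ is at $\circ$ at time $t-1$ and in $\{\pm1\}$ at time $t$.
The $I_j$ are independent, with mean $1/9$. Let $b_j$ be the mean action under $\pi^j_{t-1}(\cdot|\circ)$.
Given $\mathcal C$, the variables $\xi(x_j(t))$ are independent, with means $I_jb_jW_{t-1}/2$. Write the
mean action under $\pi^1_t(\cdot|y)$, for $y=\pm1$, as $h_0+h_1y$, so that $|h_0|\le1$. Then
\[
E[\xi(x_1(t))a_1(t)W_t]=\tfrac12h_0b_1E[I_1W_{t-1}W_t]+h_1E\bigl[|\xi(x_1(t))|\,W_t\bigr],
\]
and the last expectation vanishes by the symmetry of $\mathcal C$. If Agents $2,\dots,N$ share a policy,
with common value $b_j=b$, it follows that
\[
E\,\tilde c(x_1(t),a_1(t),e_t)=\frac{b_1b}{36}-\frac{b_1h_0}{18}+O\Bigl(\epsilon_t+\frac1N\Bigr),
\]
with an absolute implied constant.

In a symmetric profile $b_1=b$, and the main term is at least $b^2/36-|b|/18\ge-1/36$. If Agent~$1$
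instead always plays $\omega\in\{\pm1\}$, the main term is $\omega b/36-1/18$, whose average over $\omega$
is $-1/18$. Summing over $t$ and using Lemma~\ref{lem:sat}, one of these two deviations lowers $J_1$ by at
least $1/720-O(\eta+1/N)$. This exceeds $10^{-3}$ when $\eta$ is small and $N_2$ is large. \qed

\section{Conclusion}\label{sec:conc}

Approximate Markov-Nash equilibria exist in every finite game of mean-field type with enough agents,
whether or not the game has a mean-field equilibrium. For fixed small $\eps$, the worst-case population
threshold is $\exp(\Theta(H\log H))$ in general, and $\Theta(H)$ when the transition probabilities are
bounded away from zero. The linear upper bound extends to Polish spaces under Assumptions~1 and~2. In
general it can be attained only if identical agents use different policies.

Several questions remain. Our proofs rest on a fixed point theorem and give no efficient algorithm, and we
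have not optimized the dependence on $\eps$. We do not treat the unbounded costs allowed in \cite{SBR}, and
we do not know whether Assumption~1 can be dropped from Theorem~\ref{thm:noise} when $\sA$ is finite.
Finally, the games in Theorem~\ref{thm:lower}(a) vary with $\beta$. Whether the threshold of one fixed
smooth game with positive transition probabilities can diverge as $\beta\to1$ is not settled here, and
bears directly on the average-cost problem.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

The proof combines the sampling argument of Lipton, Markakis, and Mehta \cite{LMM} with an estimate for
exponential shifts used by Miller, Peng, Vladu, and Xu \cite{MPVX}. We may assume $|\Theta|>k$. Put
$\tau=\eta/\log(2n)$, so that $q>2\tau^{-2}\log(2n)$.

Let $\mathcal N$ be the set of empirical distributions of $q$ points of $\sV$. Then $|\mathcal N|\le D^q$.
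Given $\rho$, let $\hat\rho$ be the empirical distribution of $q$ independent samples from $\rho$. By
Hoeffding's inequality,
\[
P\Bigl(\max_\theta|U(\theta,\hat\rho)-U(\theta,\rho)|>\tau/2\Bigr)\le2ne^{-q\tau^2/2}<1 .
\]
So for every $\rho$ there is $\hat\rho\in\mathcal N$ such that $U(\cdot,\hat\rho)$ is uniformly within
$\tau/2$ of $U(\cdot,\rho)$.

Let the $g(\theta)$ be independent exponential variables with mean $\tau$. Fix $\hat\rho\in\mathcal N$,
put $Y_\theta=g(\theta)-U(\theta,\hat\rho)$, and let $Y_{(1)}>Y_{(2)}>\cdots$ be these values in decreasing
order. Condition on the set of indices of the $k$ largest values, and on all the other values. This fixes
$y=Y_{(k+1)}$. The $k$ largest values are then independent, each conditioned to exceed $y$. By the
memoryless property, each exceeds $y+\tau$ with probability at least $e^{-1}$. Hence
\[
P\bigl(Y_{(1)}-Y_{(k+1)}\le\tau\bigr)\le(1-e^{-1})^k\le e^{-k/3}.
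\]
The probability that this event occurs for some $\hat\rho\in\mathcal N$ is at most
$D^qe^{-k/3}\le e^{-1}$. Also $P(\max g>\eta)\le ne^{-\eta/\tau}=1/2$. Since $e^{-1}+1/2<1$, there is
$g:\Theta\to[0,\eta]$ with $Y_{(1)}-Y_{(k+1)}>\tau$ for every $\hat\rho\in\mathcal N$.

Suppose that $U(\cdot,\rho)-g$ had $k+1$ minimizers for some $\rho$. For the corresponding $\hat\rho$,
these $k+1$ indices would all have $Y_\theta\ge Y_{(1)}-\tau$, which is impossible. \qed

\subsection{Proof of Lemma~\ref{lem:sat}}\label{app:sat}

The sequence $(W_t)$ is a Markov chain. The variable $W_{t+1}$ is the truncation to $[-1,1]$ of
$2W_t+\chi_{t+1}$, where, given the past, $\chi_{t+1}$ is an average of $N$ i.i.d.\ centered variables that
are bounded by $14$ and have variance in $[44,48]$. By the Berry--Esseen theorem, there is an absolute
$p_0>0$ such that, for all large $N$ and from every state, $|W_{t+1}|\ge30/\sqrt N$ with probability at
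least $p_0$.

If $W_t\ne0$, Chebyshev's inequality shows that, with probability at least $1-192/(NW_t^2)$, the next value
has the same sign and $|W_{t+1}|\ge\min\{1,\frac32|W_t|\}$. Starting from $|W_t|\ge30/\sqrt N$, the failure
probabilities before the chain reaches $\pm1$ add up to at most
$\frac{192}{900}\sum_{j\ge0}(4/9)^j<1/2$. So from every state the chain reaches $\pm1$ within
$T=\lceil3\log N\rceil$ steps with probability at least $p_0/2$. Once there, it moves with probability at
most $192/N$ per step.

For an integer $k\ge1$ and $t\ge kT+1$, apply this to the $kT$ steps preceding time $t-1$. We get
$\epsilon_t\le(1-p_0/2)^k+192(kT+1)/N$, and hence
\[
(1-\beta)\sum_{t\ge0}\beta^t\epsilon_t\le(1-p_0/2)^k+\frac{192(kT+1)}N+\frac{kT+1}H .
\]
Choose $k$ so that the first term is at most $\eta/3$, and then $N_2\ge3$ so that the second is at most
$\eta/3$ for $N\ge N_2$. When $N\le e^{c_1H}$, the third term is at most $5kc_1$, which is at most
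$\eta/3$ for small $c_1$. \qed

\begin{thebibliography}{99}

\bibitem{ANS} N.~I. Al-Najjar and R.~Smorodinsky, \emph{Pivotal players and the characterization of
influence}, J. Econom. Theory, 92 (2000), pp.~318--342.

\bibitem{AS} Y.~Azrieli and E.~Shmaya, \emph{Lipschitz games}, Math. Oper. Res., 38 (2013), pp.~350--357.

\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim, \emph{The privacy blanket of the shuffle
model}, in Advances in Cryptology (CRYPTO), 2019.

\bibitem{BZV} Y.~Bu, S.~Zou, and V.~V. Veeravalli, \emph{Tightening mutual information-based bounds on
generalization error}, IEEE J. Sel. Areas Inf. Theory, 1 (2020), pp.~121--130.

\bibitem{CDS} Y.~Cheng, I.~Diakonikolas, and A.~Stewart, \emph{Playing anonymous games using simple
strategies}, in Proc. SODA, 2017, pp.~616--631.

\bibitem{CH} R.~Cont and A.~Hu, \emph{Homogenization and mean-field approximation for multi-player games},
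arXiv:2502.12389.

\bibitem{DP} C.~Daskalakis and C.~Papadimitriou, \emph{Computing equilibria in anonymous games}, in Proc.
FOCS, 2007; arXiv:0710.5582.

\bibitem{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer, \emph{When are nonanonymous players
negligible?}, J. Econom. Theory, 79 (1998), pp.~46--71.

\bibitem{GT} P.~W. Goldberg and S.~Turchetta, \emph{Query complexity of approximate equilibria in
anonymous games}, J. Comput. System Sci., 90 (2017), pp.~80--98.

\bibitem{GL} X.~Guo and M.~Lauri\`ere, \emph{Optimization frameworks \& learning algorithms for
discrete-time mean field games}, arXiv:2611.01754.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines, \emph{Large population stochastic dynamic games:
Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6
(2006), pp.~221--252.

\bibitem{Kal} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, New York, 2002.

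\bibitem{LNP} J.~Langner, A.~Neufeld, and K.~Park, \emph{Markov-Nash equilibria in mean-field games under
model uncertainty}, arXiv:2410.11652.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{LMM} R.~J. Lipton, E.~Markakis, and A.~Mehta, \emph{Playing large games using simple strategies},
in Proc. ACM Conference on Electronic Commerce, 2003.

\bibitem{MPVX} G.~L. Miller, R.~Peng, A.~Vladu, and S.~C. Xu, \emph{Improved parallel algorithms for
spanners and hopsets}, in Proc. SPAA, 2015.

\bibitem{PSS} R.~Peretz, A.~Schreiber, and E.~Schulte-Geers, \emph{The Lipschitz constant of perturbed
anonymous games}, arXiv:2004.14741.

\bibitem{SBR} N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky, \emph{Markov-Nash equilibria in mean-field games
with discounted cost}, SIAM J. Control Optim., 56 (2018), pp.~4256--4287; arXiv:1612.07878.

\bibitem{SBRrisk} N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky, \emph{Discrete-time risk-sensitive mean-field
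games}, arXiv:1808.03929.

\bibitem{SW} T.~Sugaya and A.~Wolitzky, \emph{Repeated games with many players}, working paper.

\bibitem{Wic} P.~C. Wichardt, \emph{Existence of Nash equilibria in finite extensive form games with
imperfect recall: A counterexample}, Games Econom. Behav., 63 (2008), pp.~366--369.

\bibitem{XR} A.~Xu and M.~Raginsky, \emph{Information-theoretic analysis of generalization capability of
learning algorithms}, in Advances in Neural Information Processing Systems, 2017.

\bibitem{YGH} B.~Yardim, A.~Goldman, and N.~He, \emph{When is mean-field reinforcement learning tractable
and relevant?}, in Proc. AAMAS, 2024; arXiv:2402.05757.

\bibitem{YH} B.~Yardim and N.~He, \emph{Exploiting approximate symmetry for efficient multi-agent
reinforcement learning}, arXiv:2408.15173.

\end{thebibliography}

\end{document}
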